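# G-AMA with an equisparsity penalty: exponentially slow linear convergence on well-conditioned data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dalal and Rajaratnam extended their G-AMA algorithm for Gaussian graphical models to penalties $\lambda\|A^TXB\|_1$, which encourage equalities among entries of the inverse covariance matrix, and stated that it still converges linearly. We determine how strong such a guarantee can be. Our examples have $p$ variables, a sample covariance with condition number below $1.1$, a penalty $\lambda\le10^{-3}/p$, and $A=B$ equal to the matrix of the sparse fused lasso. First, the worst-case linear rate is $1-2^{-\Theta(p^2)}$, both for short constant steps and for Barzilai–Borwein steps with backtracking. Second, for any start and any short step sizes fixed in advance, the worst-case error is $\Omega(\lambda/\sqrt k)$ for $k$ up to $2^{\Omega(p^2)}$. Third, slow convergence does not require finely tuned data. Under the same conditions, for each $k$ between $O(p^6)$ and $2^{\Omega(p^2)}$, there is a Gaussian model whose samples, of size polynomial in $p$ and $1/\lambda$, leave a duality gap $\Omega(\lambda^2/k)$ with high probability. Fourth, no predetermined choice of step sizes and momentum removes the exponential worst case. In contrast, the rate is polynomial in $p$ when $B=I$.

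## 1 Introduction

We consider the estimation of a $p\times p$ inverse covariance matrix from a sample covariance $S$ by solving

$$\underset{X\succ0}{\text{minimize}}\quad-\log\det X+\langle S,X\rangle+\lambda\|A^TXB\|_1.\tag{1}$$

The graphical lasso is the case $A=B=I$. Dalal and Rajaratnam [6, Section 4] proposed general $A$ and $B$ in order to impose *equisparsity*, that is, equalities among the entries of $X$.

For symmetric $X$ write $\mathcal AX=A^TXB$. The adjoint $\mathcal A^*Y$ is the symmetric part of $AYB^T$. Put $\Sigma(Y)=S+\mathcal A^*Y$ and $X(Y)=\Sigma(Y)^{-1}$. Up to a constant, the dual of (1) is

$$\underset{Y}{\text{minimize}}\quad f(Y)=-\log\det\Sigma(Y)\qquad\text{subject to}\quad\|Y\|_\infty\le\lambda.\tag{2}$$

The generalized G-AMA algorithm, an instance of Tseng's alternating minimization [19], is

$$Y_{k+1}=\mathcal C_\lambda(Y_k+\tau_k\mathcal AX_k),\qquad X_k=X(Y_k),\tag{3}$$

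where $\mathcal C_\lambda$ clips each entry to $[-\lambda,\lambda]$.

Theorem 4.2 of [6] states that (3) needs $O(\log(1/\epsilon))$ iterations. Its proof names $S$, $\lambda$ and the norms of $A$ and $B$ as the quantities that determine the rate, but does not quantify the dependence. One might hope for a useful bound when all of these are benign.

We show that there is none, even for the matrix of the sparse fused lasso [18] on ordered variables:

$$A=B=[\,e_1,\dots,e_p,\ e_1-e_2,\dots,e_{p-1}-e_p\,].\tag{4}$$

Its singular values lie in $[1,\sqrt5]$. Nevertheless, for $S$ close to the identity, the worst-case linear rate is $1-2^{-\Theta(p^2)}$. For short steps fixed in advance, the sublinear bounds of general convex optimization have the correct order in $k$ for exponentially many iterations. For the duality gap this remains true on sampled data, once the sample size is polynomially large.

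Section 2 fixes notation and constructs the examples. Section 3 gives an upper bound and the lower bounds for short steps from an arbitrary start. Section 4 determines the asymptotic rate and treats Barzilai–Borwein steps and momentum. All proofs are in the appendix.

### 1.1 Prior Work

The relevant results fall into two classes.

**Upper Bounds from Error Bounds.** For the graphical lasso, linear rates in terms of eigenvalue bounds appear in [7] and [6]. For problems of the form (2), linear convergence goes back to Luo and Tseng [14] and rests on Hoffman's bound [9]. Necoara, Nesterov and Glineur [16] give global rates in terms of Hoffman's constant. Polynomial bounds on constants of this kind are known for submodular structure [17] and totally unimodular structure [8]. Without an error bound, the dual objective converges as $1/k$ [4], and hence the primal iterate as $1/\sqrt k$. Our Proposition 3.1 applies these known methods and serves as the benchmark for the lower bounds.

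**Lower Bounds and Ill-Conditioned Matrices.** Lower bounds for first-order methods, including recent ones on step-size schedules [15], design the objective freely. Matrices with small integer entries can be extremely ill-conditioned [2]. Kyng and Zhang [12] encode arbitrary linear systems in several structured families, one of which comes from isotropic total variation. Repeated doubling, which we also use, is a standard device in such constructions. In our setting the operator is fixed and well conditioned, and only $S$ can be chosen. We know of no earlier superpolynomial lower bound for this problem.

We borrow three further ideas. That stability forces slow convergence is the theme of [5]. Slow gradient orbits in the plane of two eigenvectors go back to Akaike [1], and appear for Barzilai–Borwein steps in [13]. The use of Chebyshev polynomials against predetermined methods follows [3].

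## 2 A hard family for the two-sided fused penalty

### 2.1 Methodology and problem formulation

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Let $X_*$ solve (1), and let $f_*$ be the optimal value of (2).

Since $\nabla f(Y)=-\mathcal AX(Y)$, a feasible $Y$ is optimal exactly when it equals $\lambda\operatorname{sign}(\mathcal AX(Y))$ on the support of $\mathcal AX(Y)$. The solution set $\mathcal Y_*$ consists of the feasible $Y$ with $X(Y)=X_*$. The duality gap, which is the stopping criterion in [6], is at least $f(Y_k)-f_*$.

A step passes the *descent test* if $\Sigma(Y_{k+1})\succ0$ and, with $\Delta=Y_{k+1}-Y_k$,

$$f(Y_{k+1})\le f(Y_k)+\langle\nabla f(Y_k),\Delta\rangle+\|\Delta\|^2/(2\tau_k).$$

This is the test of [6], with the misprinted sign of its linear term corrected. The *BB rule* is the step rule of [6, Algorithm 1]. It multiplies a trial step by $c\in(0,1)$ until the test holds. The next trial step is then $\|\Delta\|^2/\langle\Delta,\nabla f(Y_{k+1})-\nabla f(Y_k)\rangle$.

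Call an instance *well conditioned* if it uses (4) and

$$\|S-I\|_2\le0.04,\qquad0<\lambda\le10^{-3}/p.$$

A *start* is then any symmetric $Y_0$ with $\|Y_0\|_\infty\le\lambda$. The operator $\mathcal A$ has norm at most $5$, and every feasible $Y$ has $\|\mathcal A^*Y\|_2\le10p\lambda\le0.01$. Thus $\|\Sigma(Y)-I\|_2\le0.05$ throughout the box.

For any $\Sigma,\Sigma'$ within $0.05$ of $I$, averaging the Hessian of $-\log\det$ along the segment between them gives

$$\Sigma'^{-1}-\Sigma^{-1}=\mathcal H(\Sigma-\Sigma'),\qquad\mathcal H\text{ self-adjoint with spectrum in }[0.9,1.11].\tag{5}$$

Hence $\nabla f$ is $28$-Lipschitz, and the BB rule accepts steps of at least $c/28$ after its first iteration. A *short schedule* is a sequence $0<\tau_k\le1/50$ chosen without reference to $S$. Its steps always pass the test.

### 2.2 The construction

Under (4), each entry $(\mathcal AX)_\alpha$ is the alternating sum of $X$ over a contiguous block of size $1\times1$, $1\times2$, $2\times1$ or $2\times2$. We call it a *contrast*. Consider the tile

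$$\begin{matrix}2v&v&v\\v&0&v\\v&v&v\end{matrix}$$

Its vanishing contrasts force the centre to be zero, the seven entries marked $v$ to be equal, and the remaining corner to be twice as large. We will chain $\Theta(p^2)$ such tiles.

From now on let $p\ge21$ and $0<\lambda\le10^{-3}/p$, and put

$$r=\lfloor(p-3)/9\rfloor,\qquad M=r^2.$$

Fix an integer $m$ with $2\le m\le M$, and set $\sigma=2^{-m}$.

Divide the square with rows $1,\dots,3r$ and columns $3r+3,\dots,6r+2$ into $3\times3$ tiles. Number them along a snake that begins at the top right tile and first moves left. Only tiles $1,\dots,m$ are used.

For $i=m-1,\dots,1$, mark a corner of tile $i$ on the side facing tile $i+1$, choosing one whose neighbour in tile $i+1$ is unmarked. There are two candidates, and at most one is excluded. Call the unmarked boundary entries of a tile its *ring*. Give the ring of tile $i$ the value $2^{i-1}\sigma$ and its marked corner the value $2^i\sigma$. All other entries are zero.

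Reflect this pattern in column $6r+3$, and join the two copies by a *bridge* of value $\sigma$ at position $(2,6r+3)$. For $m=3$ and $r\ge3$ the result, in units of $\sigma$, is

$$\begin{array}{ccc|ccc|ccc|c|ccc|ccc|ccc}
4&4&4&4&2&2&2&1&1&0&1&1&2&2&2&4&4&4&4\\
4&0&4&2&0&2&1&0&1&1&1&0&1&2&0&2&4&0&4\\
4&4&4&2&2&2&1&1&1&0&1&1&1&2&2&2&4&4&4
\end{array}$$

Let $V_1$ be the left copy together with the bridge, and let $V_2$ be the right copy. Extend both to symmetric matrices and put $V=V_1+V_2$. Define

$$X^0=I+V/400,\qquad Y^0=\lambda\operatorname{sign}(\mathcal AX^0),\qquad S^0=(X^0)^{-1}-\mathcal A^*Y^0.\tag{6}$$

Then $(X^0,Y^0)$ is optimal for the data $S^0$.

Let $\alpha_0$ index the contrast "bridge minus its right neighbour", and let $J$ consist of $\alpha_0$ and its transpose. Let $F$ be the zero set of $\mathcal AX^0$, and put $F_0=F\setminus J$. Finally, let $\mathcal L$ be the span of $V_1$, $V_2$ and the diagonal matrices.

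**Lemma 2.1.**

(a) We have $4\le\|V_i\|^2\le6$ and $\|V_i\|_1\le17$. Consequently $\|X^0-I\|_2\le0.009$ and $\|S^0-I\|_2\le0.02$.

(b) On $J$, the entries of $\mathcal AI$, $\mathcal AV_1$ and $\mathcal AV_2$ are $0$, $\sigma$ and $-\sigma$. At any other index, at most one of the three is nonzero. For $\ell\in\mathcal L$, the matrix $\mathcal A\ell$ vanishes on $F_0$.

(c) If $X$ is symmetric and $|(\mathcal AX)_\alpha|\le\epsilon$ on $F_0$, then $\|X-\ell\|_\infty\le10\epsilon$ for some $\ell\in\mathcal L$.

Part (c) says that the constraints in $F_0$ are well behaved. The next lemma shows that the one remaining constraint is exponentially close to being implied by them.

**Lemma 2.2.**

(a) Every symmetric $R\perp\mathcal L$ equals $\mathcal A^*U$ for a symmetric $U$ supported on $F_0$ with $\|U\|_1\le10\|R\|_1$.

(b) There is a symmetric $N$ supported on $F$ with $N_{\alpha_0}=1$, $\|N\|_\infty\le90$ and $\|\mathcal A^*N\|\le\sqrt2\,\sigma$.

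Both lemmas are proved in Appendix A.

## 3 Convergence analysis and lower bounds

We first record the upper bounds. We then show that the dual entry $Y_{\alpha_0}$ controls the error, and that the algorithm learns its correct value very slowly. The proofs are in Appendix B.

**Proposition 3.1.** Suppose every column of $A$ and $B$ has the form $e_i$ or $e_i-e_j$. Let $Y_0$ be feasible with $\Sigma(Y_0)\succ0$, and let all steps pass the descent test. Put $d_k=\operatorname{dist}(Y_k,\mathcal Y_*)$ and $\beta=\max_{\|Y\|_\infty\le\lambda}\|\Sigma(Y)\|_2$. Then

$$\frac{\|\Sigma(Y_k)-X_*^{-1}\|^2}{2\beta^2}\le f(Y_k)-f_*\le\frac{d_0^2}{2\sum_{j<k}\tau_j},\qquad d_{k+1}^2\le\frac{d_k^2}{1+\tau_k/(h\beta)^2},$$

where $h^2=8^{p(p+1)/2}$. One may take $h^2=p^4$ if $B=I$, and $h^2=2$ if $A=B=I$.

For a well-conditioned instance with $\tau_k=1/50$, the first bound gives

$$f(Y_k)-f_*\le400p^2\lambda^2/k,\qquad\|X_k-X_*\|\le33p\lambda/\sqrt k.\tag{7}$$

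Both orders in $k$ turn out to be exact over an exponentially long range.

**Lemma 3.2.** Suppose a well-conditioned instance has a symmetric dual solution $Y_*$ that agrees with $Y^0$ outside $F$. Then every symmetric feasible $Y$ satisfies

$$\|X(Y)-X_*\|\ge\tfrac14\sigma\,|(Y-Y_*)_{\alpha_0}|.$$

**Theorem 3.3.** For every start, every short schedule and every $1\le k\le4^M$, there is a well-conditioned instance on which

$$\|X_k-X_*\|\ge\frac{\lambda}{3200\sqrt k}.$$

The instance in Theorem 3.3 is tuned to a precision that depends on $k$, so sampling noise could conceivably remove the difficulty. The following lemma is the main step in showing that it does not. The usual bound on the effect of a data perturbation of size $\delta$ is of order $\delta\sqrt k$. Here the accumulating term carries the exponentially small factor $\sigma$.

**Lemma 3.4.** Let $\delta=10^{-9}\lambda/p^3$ and $\|S-S^0\|\le\delta$. Let $Y_k$ and $Y_k'$ be the iterates for $S$ and $S^0$, with a common start and a common short schedule. Then for all $k$,

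$$\|Y_k-Y_k'\|\le\lambda/400+k\sigma\delta/16.$$

**Theorem 3.5.** Fix a start, a short schedule and an integer $k$ with $10^{18}p^6\le k\le2^M$. There is a covariance matrix $\Sigma$ with $\|\Sigma-I\|_2\le0.03$ such that, for **every** symmetric $S$ with $\|S-\Sigma\|\le10^{-11}\lambda/p^3$,

$$f(Y_j)-f_*\ge10^{-5}\lambda^2/k\qquad\text{for all }j\le k.$$

In particular, if $S$ is the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors, this holds with probability $1-O(p^8/(n\lambda^2))$.

The radius of the ball does not depend on $k$. We have not optimized the constants or the powers of $p$.

### 3.1 Connections to the guarantee for generalized G-AMA

Dual solutions need not be unique, so the contraction in [6, Theorem 4.2] has to be read as a contraction of the distance to $\mathcal Y_*$. Proposition 3.1 confirms it in that form for the matrices considered here.

Theorem 3.5 limits what the contraction can deliver. For $\lambda=10^{-3}/p$ and a short schedule, no iteration bound of the form $\operatorname{poly}(p)\log(1/\epsilon)$ holds, even with high probability over samples of polynomial size. If $A$ is kept and $B$ is replaced by $I$, Proposition 3.1 gives exactly such a bound for the step $1/50$. The exponential cost comes from the $2\times2$ contrasts, which appear only when both sides are differenced.

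## 4 General step sizes and momentum

We now study the iteration near $Y^0$ for the data $S^0$. The proofs are in Appendix C.

Let $P$ set the entries outside $F$ to zero, and let $\mathcal U$ be the range of $P\mathcal A$. Put $\varphi(u)=f(Y^0+u)$ for $u\in\mathcal U$. For small $u$, the entries of $\mathcal AX(Y^0+u)$ outside $F$ keep their signs, so clipping holds the corresponding dual entries at their bounds. For bounded steps, the entries in $F$ are not clipped. Locally, therefore, (3) is the gradient iteration

$$u_{k+1}=u_k-\tau_k\nabla\varphi(u_k),\qquad\nabla\varphi(0)=0.\tag{8}$$

Since $\mathcal A^*$ is injective on $\mathcal U$, the norms $\|u_k\|$ and $\|X_k-X_*\|$ are comparable.

**Lemma 4.1.** The extreme eigenvalues $\mu$ and $L$ of $H=\nabla^2\varphi(0)$ satisfy $0<\mu\le2\sigma^2$ and $L\ge1$. If $\sigma\le1/p$, then $\mu\ge\sigma^2/5000$.

**Theorem 4.2.** Take $m=M$ and $S=S^0$.

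(a) For every constant step $\tau\le1/50$, there is a start with $\lim_k\|X_k-X_*\|^{1/k}\ge1-4^{-M}$.

(b) If $4^{1-M}<c<1$, there are a start and a first trial step for which the BB rule gives $\lim_k\|X_k-X_*\|^{1/k}\ge1-4^{1-M}/c$.

Consequently, for fixed $\tau$ or fixed $c$, the supremum of $\limsup_k\|X_k-X_*\|^{1/k}$ over well-conditioned instances and initializations is $1-2^{-\Theta(p^2)}$.

Multiplying $S$, $\lambda$ and $Y_0$ by $s$, and the steps by $s^2$, rescales the whole run. So after a change of units the first trial step in (b) is $1$, the value used in [6].

Next consider a *predetermined momentum method*,

$$Y_{k+1}=\mathcal C_\lambda\big(W_k+\tau_k\mathcal AX(W_k')\big).$$

Here $W_k$ and $W_k'$ are affine combinations of $Y_0,\dots,Y_k$. Their coefficients and the steps $\tau_k>0$ may be arbitrarily large, but depend only on $p$, $\lambda$ and $k$. This includes Nesterov acceleration, scheduled restarts and schedules with long steps.

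**Theorem 4.3.** For every predetermined momentum method for (4) and every $1\le k\le2^M/(1000p)$, there are a start and a matrix $S$, with $\|S/s-I\|_2\le0.02$ for some $s\in[1,200]$, such that

$$\|X_k-X_*\|\ge\tfrac12\|X_0-X_*\|>0.$$

## 5 Conclusion

With the two-sided fused penalty, the worst-case linear rate of G-AMA on well-conditioned data is $1-2^{-\Theta(p^2)}$. With short steps fixed in advance, the duality gap can be of order $1/k$ over an exponentially long range of $k$, even on sampled data.

The results of Section 4 use specially chosen starts, and we have not shown that the BB rule is slow on typical samples. Steps tuned to the instance can handle isolated small eigenvalues efficiently [11], so that question appears to need a different construction.

## Appendix A: Construction Details

### A.1 Proof of Lemma 2.1

(a) Above the diagonal, tile $m$ contributes $2$ to $\|V_i\|^2$ and $4$ to $\|V_i\|_1$. A tile $j<m$ contributes $11\cdot4^{j-1}\sigma^2$ and $9\cdot2^{j-1}\sigma$. Together with the bridge, these smaller contributions sum to at most $11/12$ and $9/2$. Doubling for symmetry gives the first bounds. The supports are disjoint, so $\|V\|\le\sqrt{12}$, and the rest follows from (6).

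(b) A block that meets the diagonal contains only positions with $|i-j|\le2$, so it misses the support of $V$. Its diagonal entries all carry the same sign in the contrast. Hence its contrast on $I$ is nonzero.

Up to transposition, three blocks meet the supports of both $V_1$ and $V_2$. One is $\alpha_0$. The other two are the $2\times2$ blocks containing it. The marked corner of tile $1$ faces away from the bridge, so $V_2$ contributes $\sigma-\sigma=0$ to these two.

Thus $F_0$ is the set where all three contrasts vanish. None of its blocks meets the diagonal, which proves the last assertion.

(c) Subtract an element of $\mathcal L$ so that $X$ vanishes on the diagonal and at one ring entry of tile $m$ in each copy. Every contrast used below vanishes on $I$, $V_1$ and $V_2$, and so is at most $\epsilon$ in magnitude on $X$.

Entries outside the support of $V$ are at most $\epsilon$ in magnitude. The ring entries of tile $m$ are at most $4\epsilon$.

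Suppose the ring entries of tile $i+1$ are at most $9\epsilon$. Then the marked corner of tile $i$ is at most $10\epsilon$. Let $x,x'$ be its two neighbours in tile $i$. The $2\times2$ contrast at that corner gives $|x+x'|\le12\epsilon$. The ring is a path with six edges from $x$ to $x'$, so each of its entries $y$ has $|2y-x-x'|\le6\epsilon$. Hence $|y|\le9\epsilon$.

By induction, all rings are bounded by $9\epsilon$. The marked corners and the bridge are bounded by $10\epsilon$. ∎

### A.2 Proof of Lemma 2.2

(a) By Lemma 2.1(c), every symmetric $X$ satisfies

$$|\langle R,X\rangle|\le10\|R\|_1\max_{\alpha\in F_0}|(\mathcal AX)_\alpha|.$$

The Hahn–Banach theorem gives $U$ supported on $F_0$, with $\|U\|_1\le10\|R\|_1$, such that $\langle U,\mathcal AX\rangle=\langle R,X\rangle$ for all symmetric $X$. Symmetrizing $U$ preserves these properties.

(b) Let $N_0$ be the indicator matrix of $J$. The matrix $\mathcal A^*N_0$ has four nonzero entries, each $\pm1$. Its orthogonal projection on $\mathcal L$ is

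$$Q=2\sigma\left(V_1/\|V_1\|^2-V_2/\|V_2\|^2\right).$$

Thus $\|Q\|\le\sqrt2\,\sigma$ and $\|Q\|_1\le17\sigma<5$. Apply (a) to $R=Q-\mathcal A^*N_0$ and put $N=N_0+U$. Then $\mathcal A^*N=Q$ and $\|N\|_\infty\le90$. ∎

## Appendix B: Lemmas and Proofs from Section 3

### B.1 Proof of Proposition 3.1

We first show that $\|x\|\le h\|\mathcal A^*x\|$ whenever the columns of $\mathcal A^*$ on the support of $x$ are linearly independent. Let their number be $d\le p(p+1)/2$, and let $G$ be their Gram matrix.

- In general, $2G$ is a positive definite integer matrix with trace at most $8d$. Its determinant is at least $1$. By the arithmetic–geometric mean inequality, its largest $d-1$ eigenvalues have product at most $e\,8^{d-1}$. Hence $\lambda_{\min}(G)\ge8^{-d}$.
- If $B=I$, represent a symmetric $Q$ by the coordinates $Q_{ii}$ and $2Q_{ij}$, $i<j$. Each column of $\mathcal A^*$ is then a unit vector or a difference of two, so the matrix is totally unimodular. Cramer's rule gives $\|x\|_\infty\le\|\mathcal A^*x\|_1\le p\|\mathcal A^*x\|$, and $\sqrt d\le p$.
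- If $A=B=I$, independent columns are orthogonal and have squared norm at least $1/2$.

Now take a feasible $Y$ and $Y_*\in\mathcal Y_*$, and put $z=Y_*-Y$. Consider the pointed polyhedron of all $x$ with $\mathcal A^*x=\mathcal A^*z$ whose entries are zero or have the signs of the corresponding entries of $z$. Its vertices are supported on independent columns.

Write $z=x+y$, where $x$ is a convex combination of vertices and $y$ is a recession direction. Both respect the signs of $z$, so $Y+x$ lies entrywise between $Y$ and $Y_*$. It therefore belongs to $\mathcal Y_*$, and

$$\operatorname{dist}(Y,\mathcal Y_*)\le h\|\Sigma(Y)-X_*^{-1}\|.$$

Optimality of $Y_*$ and strong convexity of $-\log\det$ on $\{0\prec\Sigma\preceq\beta I\}$ give

$$f(Y)-f_*\ge\|\Sigma(Y)-X_*^{-1}\|^2/(2\beta^2).$$

Finally, a step that passes the test satisfies the proximal gradient inequality [4, Lemma 2.3]: for every feasible $W$,

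$$2\tau_k\big(f(Y_{k+1})-f(W)\big)\le\|Y_k-W\|^2-\|Y_{k+1}-W\|^2.$$

Taking $W=Y_k$ shows that $f(Y_k)$ is nonincreasing. Taking the solution nearest to $Y_0$ and summing gives the sublinear bound. Taking the solution nearest to $Y_k$ and using the two preceding displays gives the contraction. ∎

### B.2 Proof of Lemma 3.2

Put $u=Y-Y_*$ and $D=\mathcal A^*u$. Wherever $\mathcal AV$ is nonzero, $Y_*$ is at the bound of the same sign. Hence

$$\langle V,D\rangle=-\sum_\alpha|(\mathcal AV)_\alpha||u_\alpha|.$$

Outside $J$, Lemma 2.1(b) gives $|(\mathcal AV_1)_\alpha|\le|(\mathcal AV)_\alpha|$. It follows that

$$|\langle V_1,D\rangle-2\sigma u_{\alpha_0}|\le|\langle V,D\rangle|.$$

Therefore $2\sigma|u_{\alpha_0}|\le(\sqrt6+\sqrt{12})\|D\|\le6\|D\|$. By (5), $\|X(Y)-X_*\|\ge0.9\|D\|$, which completes the proof. ∎

### B.3 Proof of Theorem 3.3

Choose the least $m\ge2$ with $4^m\ge k$. Then $m\le M$ and $1/(4\sqrt k)\le\sigma\le1/\sqrt k$. Put $t=\lambda/100$ and

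$$S^\pm=S^0\mp t\mathcal A^*N.$$

Both instances are well conditioned. Their primal solution is $X^0$, and $Y^0\pm tN$ are dual solutions.

Let $\Delta_j$ and $G_j$ be the differences between the dual and the primal iterates of the two runs, and let $E=S^+-S^-$. By (5), $\langle G_j,\mathcal A^*\Delta_j+E\rangle\le-0.9\|G_j\|^2$. Since clipping is nonexpansive,

$$\begin{aligned}\|\Delta_{j+1}\|^2&\le\|\Delta_j\|^2-1.8\tau_j\|G_j\|^2+2\tau_j\|G_j\|\|E\|+25\tau_j^2\|G_j\|^2\\&\le\|\Delta_j\|^2+\tau_j\|E\|^2.\end{aligned}$$

As $\Delta_0=0$ and $\|E\|^2\le8t^2\sigma^2$, we obtain $\|\Delta_k\|\le t$.

The two dual solutions differ by $2t$ at $\alpha_0$. So one of the runs is at least $t/2$ from its target in that entry. By Lemma 3.2, its error is at least $\sigma t/8\ge\lambda/(3200\sqrt k)$. ∎

### B.4 An approximate solution for perturbed data

For $\|S-S^0\|\le\delta$, let $\bar X=\bar X(S)$ minimize

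$$-\log\det X+\langle S+\mathcal A^*Y^0,X\rangle$$

over positive definite $X\in\mathcal L$. We claim that for $X^1\in\mathcal L$ with $\|X^1-I\|_2\le0.01$, and for $\|E\|\le\delta$,

$$S=(X^1)^{-1}-\mathcal A^*Y^0+E\quad\Longrightarrow\quad\|\bar X-X^1\|\le2\|E\|.\tag{9}$$

Indeed, the objective has gradient $E$ at $X^1$, and its Hessian is at least $0.9$ within distance $0.04$ of $X^1$. If $E\ne0$, its outward derivative on the sphere of radius $2\|E\|$ is therefore positive. The case $E=0$ is immediate.

Apply (9) with $X^1=X^0$. Writing $\bar X=\operatorname{diag}(b)+a_1V_1+a_2V_2$, we get

$$|b_i-1|\le2\delta,\qquad|a_i-1/400|\le\delta.$$

Put $\bar\Sigma=\bar X^{-1}$ and $\Sigma^0=(X^0)^{-1}$, so that $\|\bar\Sigma-\Sigma^0\|\le3\delta$. By optimality, $R=\bar\Sigma-S-\mathcal A^*Y^0$ is orthogonal to $\mathcal L$. Also $\|R\|_1\le p\|R\|\le4p\delta$.

Let $U$ be given by Lemma 2.2(a), and put $\bar Y=Y^0+U$ and $\eta=8\cdot10^{-8}/p^2$. Then

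$$S+\mathcal A^*\bar Y=\bar\Sigma,\qquad\|U\|_1\le40p\delta=\eta\lambda/2.\tag{10}$$

Let $Z^0=\mathcal AX^0$, and let $\bar Z$ be $\mathcal A\bar X$ with its entries in $J$ set to zero. Both vanish on $F$. By Lemma 2.1(b) and its proof,

$$|\bar Z_\alpha-Z^0_\alpha|\le400\delta|Z^0_\alpha|\le\tfrac\eta2|Z^0_\alpha|\quad\text{for all }\alpha,\qquad(\mathcal A\bar X)_{\alpha_0}=\sigma(a_1-a_2).\tag{11}$$

The first bound is relative. It controls even the exponentially small contrasts.

### B.5 Proof of Lemma 3.4

On pairs of matrices, use the Hilbert norm

$$\|(x,x')\|_\eta^2=\|x-x'\|^2+\eta\|x\|^2+\eta\|x'\|^2.$$

A linear map applied to both components keeps its norm and its adjoint.

Let $\mathbf u_k=(Y_k-\bar Y,\,Y_k'-Y^0)$ and $\mathbf G=(\bar X-X_k,\,X^0-X_k')$, and write $\tau=\tau_k$. Define $Z$ by $Y_k+\tau\mathcal AX_k=Y_{k+1}+\tau Z$, and define $Z'$ likewise. These are outward normals to the box at $Y_{k+1}$ and $Y_{k+1}'$. With $\boldsymbol\zeta=(Z-\bar Z,\,Z'-Z^0)$, we have

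$$\mathbf u_{k+1}+\tau\boldsymbol\zeta=\mathbf u_k-\tau\mathcal A\mathbf G+\tau(\mathcal A\bar X-\bar Z,\,0).\tag{12}$$

*Step 1: clipping does not increase the norm.* We show that $\langle\boldsymbol\zeta,\mathbf u_{k+1}\rangle_\eta\ge0$ entry by entry. Fix an index and suppress it. Write $(u,u')$ and $(\zeta,\zeta')$ for the entries of the two pairs. We need

$$(\zeta-\zeta')(u-u')+\eta(\zeta u+\zeta'u')\ge0.\tag{13}$$

Monotonicity of the normal cone gives $(Z-Z')(Y_{k+1}-Y_{k+1}')\ge0$.

For an index in $F$, we have $\zeta=Z$, $\zeta'=Z'$ and $u-u'=Y_{k+1}-Y_{k+1}'-U$. By (10), the first term of (13) is at least $-(|Z|+|Z'|)\eta\lambda/2$. Both reference values lie in $[-\lambda/2,\lambda/2]$, so $Zu\ge|Z|\lambda/2$ and $Z'u'\ge|Z'|\lambda/2$. This proves (13).

For an index outside $F$, the two reference values are the same bound, and $\bar Z$ and $Z^0$ have its sign. By (11), the first term is at least

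$$-|\bar Z-Z^0|(|u|+|u'|)\ge-\eta\big(|\bar Z||u|+|Z^0||u'|\big).$$

Moreover $\zeta u=Zu+|\bar Z||u|\ge|\bar Z||u|$, and likewise $\zeta'u'\ge|Z^0||u'|$. This again proves (13).

*Step 2: the gradient step does not increase the norm.* Put $\mathbf D=(D,D')=\mathcal A^*\mathbf u_k$. Both components have spectral norm at most $0.02$. Define

$$R_\Sigma(D)=\Sigma^{-1}-(\Sigma+D)^{-1}-D.$$

Then $\mathbf G-\mathbf D=(R_{\bar\Sigma}(D),R_{\Sigma^0}(D'))$.

By (5), $R_{\bar\Sigma}$ is $0.11$-Lipschitz on $\{\|D\|_2\le0.02\}$, and it vanishes at zero. Applying it to both components therefore multiplies $\|\cdot\|_\eta$ by at most $0.11$.

Next, use the identity

$$\Sigma^{-1}-(\Sigma+D')^{-1}=\int_0^1(\Sigma+sD')^{-1}D'(\Sigma+sD')^{-1}\,ds.$$

For $\Sigma=\bar\Sigma$ and $\Sigma=\Sigma^0$, the inverses in the integrand have spectral norm at most $1.06$ and differ by at most $1.11\cdot3\delta$. Hence $\|R_{\bar\Sigma}(D')-R_{\Sigma^0}(D')\|\le8\delta\|D'\|$. Since $\sqrt\eta\,\|D'\|\le\|\mathbf D\|_\eta$, we conclude that

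$$\|\mathbf G-\mathbf D\|_\eta\le(0.11+9\delta/\sqrt\eta)\|\mathbf D\|_\eta\le\tfrac14\|\mathbf D\|_\eta.$$

For $\tau\le1/50$ it follows that

$$\|\mathbf u_k-\tau\mathcal A\mathbf G\|_\eta^2\le\|\mathbf u_k\|_\eta^2-\tfrac32\tau\|\mathbf D\|_\eta^2+25\cdot\tfrac{25}{16}\tau^2\|\mathbf D\|_\eta^2\le\|\mathbf u_k\|_\eta^2.$$

*Step 3: summation.* By (11) and $|a_1-a_2|\le2\delta$, the last term of (12) has norm at most $3\tau\sigma\delta$. Steps 1 and 2 now give

$$\|\mathbf u_{k+1}\|_\eta\le\|\mathbf u_k\|_\eta+\sigma\delta/16.$$

The runs have a common start, and the box has diameter at most $4p\lambda$. Thus

$$\|\mathbf u_0\|_\eta^2\le\|U\|^2+32\eta p^2\lambda^2\le(\lambda/500)^2.$$

Finally $\|Y_k-Y_k'\|\le\|\mathbf u_k\|_\eta+\|U\|$, and $\|U\|\le\lambda/2000$. ∎

### B.6 Proof of Theorem 3.5

Choose $m$ so that

$$\frac{\lambda}{50k\delta}<\sigma\le\frac{\lambda}{25k\delta}.$$

The assumption $(\lambda/\delta)^2\le k\le2^M$ gives $\sigma\le\delta/\lambda$ and $2\le m\le M$.

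Run the algorithm on $S^0$, and choose $s\in\{-1,1\}$ with $s(Y_k')_{\alpha_0}\le0$. Define

$$\Sigma=(X^0+s\delta V_1/8)^{-1}-\mathcal A^*Y^0.$$

Then $\|\Sigma-S^0\|\le\delta/2$.

Let $\|S-\Sigma\|\le\delta/32$, which covers the ball in the theorem. By (9), $\bar X(S)$ is within $\delta/16$ of $X^0+s\delta V_1/8$. Each coefficient $a_i$ therefore moves by at most $\delta/32$, and

$$a:=s(a_1-a_2)\ge\delta/16.$$

Put $t=\lambda/100$. Lemma 3.4 gives $s(Y_k)_{\alpha_0}\le t/2$.

We compare two points with $\bar Y$. By (11), $\bar Z$ is an outward normal at $\bar Y$. Convexity gives

$$f(Y_k)\ge f(\bar Y)-\langle\mathcal A\bar X,Y_k-\bar Y\rangle\ge f(\bar Y)-2\sigma a\,s(Y_k)_{\alpha_0}\ge f(\bar Y)-\sigma at.$$

The point $\bar Y+stN$ is feasible, by (10) and Lemma 2.2(b). By (5),

$$f_*\le f(\bar Y+stN)\le f(\bar Y)-2\sigma at+1.11\,t^2\sigma^2.$$

Since $t\sigma\le\delta/100$, subtraction gives

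$$f(Y_k)-f_*\ge\sigma t\delta/20\ge10^{-5}\lambda^2/k.$$

The objective is nonincreasing, so the same bound holds for all $j\le k$.

For $S=n^{-1}\sum_ix_ix_i^T$ with Gaussian $x_i$,

$$\mathbb E\|S-\Sigma\|^2=\frac{(\operatorname{tr}\Sigma)^2+\|\Sigma\|^2}{n}\le\frac{2p^2}{n}.$$

Markov's inequality gives the probability bound. ∎

## Appendix C: Lemmas and Proofs from Section 4

### C.1 Proof of Lemma 4.1

By (5), $\langle u,Hu\rangle/\|\mathcal A^*u\|^2\in[0.9,1.11]$ for nonzero $u\in\mathcal U$. The indicator $N_0=P\mathcal AV_1/\sigma$ lies in $\mathcal U$. It has $\|N_0\|^2=2$ and $\|\mathcal A^*N_0\|^2=4$, so $L\ge1$.

Let $N'$ be the orthogonal projection of $N$ on $\mathcal U$. Then $\mathcal A^*N'=\mathcal A^*N$ and $\langle N',N_0\rangle=2$. Thus $\|N'\|^2\ge2$, and $\mu\le1.11\sigma^2$.

For the lower bound, let $\|P\mathcal AX\|=\epsilon$, and take $\ell=\operatorname{diag}(b)+a_1V_1+a_2V_2$ from Lemma 2.1(c). The contrast $\alpha_0$ gives $\sigma|a_1-a_2|\le21\epsilon$. The matrix $\ell-(a_1-a_2)V_1$ lies in the kernel of $P\mathcal A$, and its distance from $X$ is at most

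$$10p\epsilon+53\epsilon/\sigma\le63\epsilon/\sigma.$$

So the least nonzero singular value of $P\mathcal A$ is at least $\sigma/63$, and $\mu\ge0.9(\sigma/63)^2\ge\sigma^2/5000$. ∎

### C.2 Proof of Theorem 4.2

We need the following form of the stable manifold theorem. The argument is Irwin's [10].

**Lemma C.1.** Let $\Psi$ be smooth near a fixed point $0$. Suppose one coordinate $\rho$ satisfies $\rho(\Psi(x))=\psi(x)\rho(x)$, with $\psi$ smooth and $0<\psi(0)<1$. Then every neighbourhood of $0$ contains an orbit that converges to $0$ and has $\rho\ne0$.

*Proof.* Choose $\vartheta\in(\psi(0),1)$ that is not the modulus of an eigenvalue of $\Psi'(0)$. Let $E$ be the spectral subspace for moduli below $\vartheta$.

On sequences with norm $\sup_k\vartheta^{-k}\|x_k\|$, the map $(x_k)\mapsto(x_{k+1}-\Psi(x_k))$ is $C^1$ near zero. Its derivative at zero is onto, by forward summation on $E$ and backward summation on the complementary spectral subspace. The kernel consists of the linear orbits in $E$. By the implicit function theorem, the zero set is a manifold tangent to this kernel.

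The coordinate $\rho$ is a left eigenvector of $\Psi'(0)$ with eigenvalue $\psi(0)$, so it does not vanish on $E$. The manifold therefore contains arbitrarily small orbits with $\rho\ne0$. ∎

Let $a$ and $b$ be unit eigenvectors of $H$ for $\mu$ and $L$. Write $u=\rho v$ with $\langle a,v\rangle=1$. Then $\nabla\varphi(u)=\rho g$, where $g=g(\rho,v)$ is smooth and $g(0,v)=Hv$. Iteration (8) becomes

$$\rho_+=\rho\,\langle a,v-\tau g\rangle,\qquad v_+=\frac{v-\tau g}{\langle a,v-\tau g\rangle}.$$

When $\tau\mu<1$, this map is smooth across $\rho=0$, where the multiplier of $\rho$ is $1-\tau\mu$.

(a) The point $(\rho,v)=(0,a)$ is fixed. Lemma C.1 gives an orbit with rate $1-\tau\mu\ge1-4^{-M}$.

(b) The BB quotient is $\|g\|^2/\langle g,H_1g\rangle$, and the descent test is $\tau\le\|g\|^2/\langle g,H_2g\rangle$. Here $H_1$ and $H_2$ are weighted averages of $\nabla^2\varphi$ along the step. They depend smoothly on $(\rho,v,\tau)$ and equal $H$ at $\rho=0$.

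Take $\rho=0$ and $v$ in the span of $a$ and $b$, and put $w=\langle g,a\rangle^2/\langle g,b\rangle^2$. Both quotients then equal the increasing function

$$C(w)=\frac{1+w}{L+\mu w}.$$

A step of length $C(x)$ multiplies $\langle g,a\rangle/\langle g,b\rangle$ by

$$\frac{1-\mu C(x)}{1-LC(x)}=-\frac1x.$$

As $w$ runs from $1$ to $\infty$, the ratio $C(1/w)/C(w^3)$ falls from $1$ to $\mu/L<c$. Choose $w>1$ at which it equals $c$. Starting from this $w$ with trial step $C(w^3)$, the rule does the following.

1. It rejects $C(w^3)>C(w)$ and accepts $cC(w^3)=C(1/w)<C(w)$. The ratio becomes $w^3$, and the next trial step is $C(w)$.
2. It accepts $C(w)<C(w^3)$. The ratio returns to $w$, and the next trial step is $C(w^3)$.

The sign has flipped twice. We thus have a fixed point of the two-step map on $(\rho,v,\text{trial step})$. All comparisons are strict, so that map is smooth nearby.

Both accepted steps are below $1/\mu$, and both are at most $C(w^3)=C(1/w)/c\le2/(cL)$. Lemma C.1 gives an orbit whose rate per iteration is

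$$\sqrt{\big(1-\mu C(1/w)\big)\big(1-\mu C(w)\big)}\ge1-\frac{2\mu}{cL}\ge1-\frac{4^{1-M}}{c}.$$

For the last assertion of the theorem, $M=\Theta(p^2)$ gives the lower bound. For the upper bound, the steps after the first are at least $\tau$ or $c/28$, and $\|X_k-X_*\|\le6d_k$. Proposition 3.1 applies. ∎

### C.3 Proof of Theorem 4.3

Build (6) with penalty $\lambda/s$, and multiply $S^0$ and $Y^0$ by $s\in[1,200]$. This gives an instance with penalty $\lambda$. Its local Hessian has the eigenvalue $\nu=\mu_m/s^2$, where $\mu_m$ is the value of $\mu$ for chain length $m$.

Choose $m_0$ with $p\le2^{m_0}<2p$. For $m_0\le m<M$, Lemma 4.1 gives $\mu_{m+1}\ge\mu_m/200^2$. As $m$ and $s$ vary, $\nu$ therefore takes every value in

$$[\nu_-,\nu_+]=\left[2\cdot4^{-M},\ 1/(20000p^2)\right].$$

Start at a displacement $\epsilon a$ from the dual solution, where $a$ is a unit eigenvector for $\nu$. Affine combinations preserve the entries outside $F$. So for small $\epsilon$ the local description of Section 4 applies to the first $k$ steps, and

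$$u_k=\epsilon\,q(\nu)a+O(\epsilon^2).$$

Here $q$ is a polynomial of degree at most $k$ with $q(0)=1$, and it does not depend on $m$ or $s$. The ratio $\|X_k-X_*\|/\|X_0-X_*\|$ tends to $|q(\nu)|$ as $\epsilon\to0$.

Put $x=\sqrt{\nu_-/\nu_+}=200p\,2^{-M}$. The extremal property of Chebyshev polynomials gives

$$\max_{[\nu_-,\nu_+]}|q|\ge\left(\frac{1-x}{1+x}\right)^k\ge1-2kx\ge0.6.$$

Choose a maximizing $\nu$, and then a sufficiently small $\epsilon$. ∎
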